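\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Near-optimal distributed dual averaging over dynamic networks for smooth losses drawn from a common distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for distributed optimization usually deteriorate as the network mixes more slowly. This work determines how much of that loss is necessary when the agents sample smooth convex losses from a common distribution and can query each sample at two points. The schedule of computation and communication is arbitrary but fixed in advance, and message length is not limited. A one-line recursion assigns to the schedule an effective depth $h$. We propose a multiscale dual averaging method that does not know the schedule and has expected error $\tilde O(LR^2/h^2+\sigma R/h)$. Here $L$ is the smoothness constant, $R$ measures the initial distance and gap, and $\sigma^2$ bounds the gradient variance at a minimizer. For $\sigma=0$ and high dimension, this is optimal up to logarithms on every schedule. For any $\sigma$, if all agents sample in every round, the time to reach a small error is within a polylogarithmic factor of the best time that can be guaranteed for all agents, starting rounds and dimensions. If moreover the graph on the $n$ agents is strongly connected in each round, then $h$ has order $\min\{t,\sqrt{nt}\}$ in round $t$, exactly as on the complete graph.
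\end{abstract}

\section{Introduction}

We study a group of agents that minimize a smooth convex function over a common constraint set while their communication links change over time. Dual averaging \cite{nesterov09} was brought to networks by Duchi, Agarwal and Wainwright \cite{duchi}, with an $\tilde O(1/\sqrt t)$ rate for nonsmooth objectives. Liu, Li and Shi \cite{liu} observed that smoothness allows the dual variable to be tracked more accurately through gradient differences, and that the tracking error can be charged to the movement of the iterates. They reported an $O(1/t)$ rate on a fixed graph, with a control parameter limited by the squared spectral gap, and left dynamic networks for future work.

If the local objectives are unrelated, a network factor must multiply the number of iterations in the worst case, on fixed \cite{scaman} and on time-varying graphs \cite{kovalev}. These lower bounds do not cover agents whose data come from one distribution, which is the case treated here. For $n$ agents connected to a server, minibatching \cite{dekel} leads to the optimal rate \cite{ws21}
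\begin{equation}\label{server}
\frac{LR^2}{t^2}+\frac{LR^2}{nt}+\frac{\sigma R}{\sqrt{nt}}.
\end{equation}
On a sparse graph, however, a minibatch takes time to collect. A ring supplies about $r^2$ samples in $r\le n$ rounds. For $\sigma=0$, the method of \cite{ws21} then gives $LR^2(r^2/t^2+1/(rt))$. This is of order $t^{-4/3}$ at best, and it catches up with \eqref{server} only after $n^3$ rounds.

Several works address the role of the network. The spectral gap is known to overstate its effect on decentralized stochastic gradient descent \cite{vogels,takezawa}. Accelerated gossip is combined with stochastic acceleration in \cite{kluger}, and variance reduction saves communication with a server in \cite{lee,dahan}. Woodworth et al.\ \cite{graph} described an arbitrary schedule by a directed acyclic graph and proved lower bounds in terms of its depth and size, leaving gaps for natural schedules. For oracles with uniformly bounded variance, nearly matching bounds were later obtained for periodic communication \cite{wbss} and for fixed computation and communication times \cite{tyurin}. Those two results do not exploit smoothness and convexity of the individual losses. To our knowledge, the following question has remained open for such losses. \emph{What is the best rate on a given dynamic network, and can one method attain it without knowing the network?}

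We answer it up to logarithmic factors. Our model is that of \cite{graph}, with two queries per sample. In particular, the schedule is independent of the samples and messages can be long.
\begin{itemize}
\item On every schedule, including asynchronous and directed ones, a single dual averaging method has error $\tilde O(LR^2/h^2+\sigma R/h)$, where $h$ is the effective depth of Definition~\ref{def:h} (Theorem~\ref{thm:upper}).
\item In high dimension, no randomized algorithm improves the first term by more than logarithms, even if it is designed for the schedule. For $\sigma=0$, the minimax error on every schedule is therefore $\tilde\Theta(LR^2/h^2)$ (Theorem~\ref{thm:lower}).
\item For every $\sigma$, if all agents sample in each round, the method is nearly as fast as the best guarantee that holds for all agents, starting rounds and dimensions on the given graph sequence (Theorem~\ref{thm:time}).
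\item If, in addition, each graph is strongly connected, the method attains the server rate \eqref{server} up to logarithms and an additive term $\sigma R/t$. The extra term is unavoidable on a ring and is absorbed once $t\ge n$ (Corollary~\ref{cor:connected}).
\end{itemize}

The method runs the tracking recursion of \cite{liu} on all dyadic time scales at once. Nested estimators of this kind appear in \cite{zhou,asi}. Cancelling variance by pulling the iterate toward an anchor is due to \cite{katyusha}, and acceleration through averaging and optimistic steps follows \cite{joulani}. The new step is to pull both the primal and the dual variable toward one anchor per scale. As a result, $4^j$ samples are needed only once in $2^j$ iterations, which is what a ring can supply. Random priorities, used as in \cite{cohen}, replace a leader. The lower bound combines the rotated chain of \cite{ws16} with randomly revealed links, as in \cite{arjevani}, and interleaves links of all rarities.

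\emph{Notation}: $\|\cdot\|$ is the Euclidean norm on $\mathbb R^m$. For an integer $k\ge1$, $2^{\nu(k)}$ is the largest power of two that divides $k$, and $k^-=k-2^{\nu(k)}$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\tilde O,\tilde\Theta$ hide powers of the logarithm of the number of samples.

\section{Problem Statement and Preliminaries}

\subsection{Problem Statement}

The problem is
\begin{equation}\label{problem}
\min_{x\in\X} f(x)=\E F(x,\xi),
\end{equation}
where $\X\subseteq\mathbb R^m$ is closed, convex and contains the origin. We fix a prox-function $d$, that is, a continuous, $1$-strongly convex function on $\X$ with $d\ge0$ and $d(0)=0$.

\begin{assumption}\label{as:loss}
Each $F(\cdot,\xi)$ is convex on $\mathbb R^m$ with $L$-Lipschitz gradient. The function $f$ is finite, and \eqref{problem} has a minimizer $x^*$ with
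\[
\E\|\nabla F(x^*,\xi)-\nabla f(x^*)\|^2\le\sigma^2,\quad d(x^*)\le\tfrac12R^2,\quad f(0)-f(x^*)\le LR^2 .
\]
\end{assumption}

The last inequality is automatic if $\nabla f(x^*)=0$. Even when $\sigma=0$, gradients may be noisy away from $x^*$. We write $\rho=\sigma/(LR)$.

A \emph{schedule} is a set of events with a strict partial order $\prec$. If $u\prec v$, we call $u$ an \emph{ancestor} of $v$. Each event has finitely many ancestors. At an event $v$, an algorithm sees everything recorded at the ancestors of $v$. It outputs a point $\hat x_v\in\X$ and chooses two query points in $\X$. It then receives the values and gradients of $F(\cdot,\xi_v)$ at these points, and has no other access to $\xi_v$.

\begin{assumption}\label{as:net}
The schedule is fixed in advance. The samples $\xi_v$ are independent copies of $\xi$, independent of the random numbers used by the algorithm.
\end{assumption}

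The main example is a \emph{synchronous network}, given by any sequence of directed graphs $\mathcal G_1,\mathcal G_2,\dots$ on $n$ agents. Agent $i$ has one event $(i,t)$ in each round $t\ge1$. The order is generated by $(j,t)\prec(i,t+1)$ whenever $j=i$ or $(j,i)$ is an edge of $\mathcal G_t$. General schedules also describe delays and agents of unequal, changing speeds.

\subsection{Preliminaries}

\begin{definition}\label{def:h}
The effective depth of an event $v$ is
\begin{equation}\label{depth}
h(v)=\min_{b\in\{1,2,\dots\}}\big\{\sqrt b+h_{(b)}(v)\big\},
\end{equation}
where $h_{(b)}(v)$ is the $b$-th largest of the numbers $h(u)$, $u\prec v$, counted with multiplicity. It is zero if $v$ has fewer than $b$ ancestors.
\end{definition}

Let $N(v)$ be one plus the number of ancestors of $v$. The choice $b=N(v)$ gives $1\le h(v)\le\sqrt{N(v)}$. The choice $b=1$ shows that $h(v)$ is at most the number of events in a longest chain ending at $v$.

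For $z\in\mathbb R^m$ and $x\in\X$, put
\[
\Pi(z)=\arg\min_{y\in\X}\{\langle z,y\rangle+d(y)\},\qquad
V(z,x)=\langle z,x-\Pi(z)\rangle+d(x)-d(\Pi(z)).
\]
Strong convexity gives $V(z,x)\ge\frac12\|x-\Pi(z)\|^2$. Expanding the definition gives
\begin{equation}\label{three}
\langle z-z',\Pi(z)-x\rangle=V(z',x)-V(z,x)-V(z',\Pi(z)).
\end{equation}
Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. A convex function $g$ on $\mathbb R^m$ with $L$-Lipschitz gradient satisfies $\|\nabla g(x)-\nabla g(y)\|^2\le2LD_g(x,y)$ \cite[Theorem 2.1.5]{nesterov04}. Hence
\begin{equation}\label{coco}
\|\nabla f(x)-\nabla f(y)\|^2\le\E\|\nabla F(x,\xi)-\nabla F(y,\xi)\|^2\le2LD_f(x,y).
\end{equation}

\section{Algorithm Development}

\subsection{Centralized Multiscale Dual Averaging}

The method runs in epochs $e=1,2,\dots$, starting from $x^{(0)}=0$. Epoch $e$ has the parameters
\[
T=2^e,\quad J=e+1,\quad \omega=\frac{T}{16J},\quad a=\frac{\omega}{10J^2L},\quad M=T^2+\lceil T^4\rho^2\rceil .
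\]
Set $x_0=x^{(e-1)}$ and $z_0=y_0=0$. Let $s_0=s_{-1}$ be the average of $\nabla F(x_0,\xi)$ over an \emph{opening batch} of $M$ fresh samples. For $k=1,\dots,T$, compute
\begin{subequations}
\begin{align}
z_k&=\frac1{\nu(k)+1}\Big(\sum_{j=0}^{\nu(k)}z_{k-2^j}+a(2s_{k-1}-s_{k-2})\Big),\qquad y_k=\Pi(z_k),\label{zstep}\\
x_k&=\frac{y_k+(k-1)x_{k-1}+\omega\sum_{j=0}^{\nu(k)}x_{k-2^j}}{k+\omega(\nu(k)+1)},\label{xstep}\\
s_k&=s_{k^-}+4^{-\nu(k)}\sum_{\xi\in\mathcal B_k}\big(\nabla F(x_k,\xi)-\nabla F(x_{k^-},\xi)\big),\label{sstep}
\end{align}
\end{subequations}
where $\mathcal B_k$ is a batch of $4^{\nu(k)}$ fresh samples. The epoch returns $x^{(e)}=x_T$. All query points lie in $\X$.

Let $b_1,b_2,\dots$ be the sizes of all batches in the order in which they are requested. At most $T/2^j$ indices $k\le T$ have $\nu(k)=j$. Thus, summing over the batches of the first $e$ epochs,
\begin{equation}\label{budget}
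\sum_p\sqrt{b_p}\le C(e2^e+4^e\rho),\qquad \sum_p b_p\le C(4^e+16^e\rho^2).
\end{equation}
The terms with $\rho$ come only from the opening batches.

\subsection{Design of the Distributed Scheme}

A \emph{state of rank $p$} is a copy of the variables of the centralized method after $p$ batches have been processed. It determines the query points for the next batch. A \emph{contribution} to a state is the gradient, or gradient difference, that this state requires from one sample. The initial state has rank $0$ and is known to everyone. Multiscale distributed dual averaging (M-DDA) performs the following steps at each event $v$.

\begin{enumerate}
\item[1)] Collect the states and contributions recorded at the ancestors of $v$. Let $p$ be the highest known rank.
\item[2)] If some state of rank $p$ has at least $b_{p+1}$ contributions, choose one such state and $b_{p+1}$ of its contributions, by a rule that ignores their values. Process this batch. Record the resulting state of rank $p+1$ with a fresh \emph{priority}, uniform on $[0,1]$.
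\item[3)] Among the known states of highest rank, select the one of highest priority. Output its latest completed epoch result $x^{(e)}$ as $\hat x_v$.
\item[4)] Use $\xi_v$ to record one contribution to the selected state.
\end{enumerate}

The scheme needs $L$ and $\rho$. It needs no information about the schedule, the number of agents or the horizon.

\section{Main Result}

We first bound the error after a given number of epochs. We then show that the effective depth governs how many epochs M-DDA completes, and also limits the progress of any other algorithm. For an integer $N\ge1$, write
\[
\ell=\log_2(2N),\qquad q=\lceil8\ell\rceil .
\]

\begin{lemma}\label{lem:epoch}
Under Assumption~\ref{as:loss}, the centralized method satisfies, for all $e\ge0$,
\[
\E f(x^{(e)})-f(x^*)\le\varepsilon_e:=162(e+1)^44^{-e}LR^2 .
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

In M-DDA, suppose that $v$ selects a state of rank $p$ and knows $k$ states of that rank after step 2. The \emph{stage} of $v$ is $\phi(v)=(p,\lfloor\log_2k\rfloor)$. Stages are ordered lexicographically, and $u\prec v$ implies $\phi(u)\le\phi(v)$. When $N$ events are considered, the second coordinate ranges over $0,\dots,\lfloor\log_2N\rfloor$, so each rank has at most $\ell$ stages. For a stage $j$ of rank $p$, put $B_j=qb_{p+1}$.

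\begin{lemma}\label{lem:stage}
Consider a set of $N$ events that contains the ancestors of its members. With probability at least $1-1/N$ over the priorities, the following hold in this set.
\begin{enumerate}
\item[(i)] Every event $v$ has fewer than $B_{\phi(v)}$ ancestors of stage $\phi(v)$.
\item[(ii)] If all events of a subset $\mathcal W$ have stage at least $j_0$, then the effective depth computed within $\mathcal W$ satisfies $h_{\mathcal W}(v)\le\sum_{j_0\le j\le\phi(v)}\sqrt{B_j}$ for $v\in\mathcal W$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The third lemma concerns a chain whose links must be discovered in order, where a sample reveals link $l$ with probability $4^{-\nu(l)}$.

\begin{lemma}\label{lem:progress}
Fix an event $w$, and let $N=N(w)$ and $K=\lfloor3qh(w)\rfloor+1$. For $v\preceq w$ and $1\le l\le K$, let $\xi_{v,l}$ be independent Bernoulli variables with mean $4^{-\nu(l)}$, and let $\xi_{v,K+1}=0$. Define
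\[
\pi(v)=\max_{u\prec v}\pi^+(u),\qquad \pi^+(v)=\pi(v)+\xi_{v,\pi(v)+1},
\]
where an empty maximum is zero. Then $\pi(w)<K$ with probability at least $7/8$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:loss} and~\ref{as:net}, for every schedule and every event $w$, with $N=N(w)$, M-DDA satisfies
\[
\E f(\hat x_w)-f(x^*)\le C\ell^9\Big(\frac{LR^2}{h(w)^2}+\frac{\sigma R}{h(w)}\Big).
\]
\end{theorem}

\begin{proof}
Condition on the priorities. Together with the schedule, they determine which states are created, which are selected, and which events form each batch. An event contributes to only one state. Hence the batches that lead to the state selected at $w$ are fixed, disjoint sets of independent samples, and this state has the law of the centralized method. If it has completed $e$ epochs, the conditional expected error is at most $\varepsilon_e$. Counting samples gives $4^e\le N$, so $e+1\le\ell$.

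Suppose that the conclusion of Lemma~\ref{lem:stage} holds for $w$ and its ancestors. The batch pending at $w$ belongs to epoch $e+1$. By (ii) and \eqref{budget},
\[
h(w)\le C\ell\sqrt q\,\big((e+1)2^e+4^e\rho\big)\le C\ell^{5/2}2^e+C\ell^{3/2}4^e\rho .
\]
One of the last two terms is at least $h(w)/2$. Therefore
\[
4^{-e}\le C\big(\ell^5/h(w)^2+\ell^{3/2}\rho/h(w)\big),
\]
and $\varepsilon_e$ obeys the stated bound. The remaining priorities have probability at most $1/N\le1/h(w)^2$. Since $\sup_e\varepsilon_e\le CLR^2$, they add at most $CLR^2/h(w)^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix a schedule, an event $w$, and numbers $L,R>0$ and $\sigma\ge0$. Let $N=N(w)$, $m\ge CN^4$, $\X=\{x:\|x\|\le R\}$ and $d=\frac12\|\cdot\|^2$. Under Assumption~\ref{as:net}, for every randomized algorithm there is a problem satisfying Assumption~\ref{as:loss} on which
\[
\E f(\hat x_w)-f(x^*)\ge c\max\Big\{\frac{LR^2}{\ell^4h(w)^2},\ \min\Big\{LR^2,\frac{\sigma R}{\sqrt N}\Big\}\Big\}.
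\]
\end{theorem}

\begin{proof}
Take $K$ and the samples from Lemma~\ref{lem:progress}. Put $c_l=2^{\nu(l)}$ for $l\le K$, $c_{K+1}=0$, and
\[
W=\sum_{l=1}^Kc_l,\qquad \alpha_l^2=\frac{R^2(c_l+c_{l+1})}{2W},\qquad \gamma=\frac1{4K}.
\]
Then $W\le K(1+\log_2K)\le C\ell^2h(w)$. Let $\theta_1,\dots,\theta_K$ be a uniformly random orthonormal system. Set $\lambda_0(x)=1$, $\lambda_l(x)=\langle\theta_l,x\rangle/\alpha_l$ and $\psi(s)=\frac12(|s|-\gamma)_+^2$. Define
\begin{equation}\label{hard}
F(x,\xi)=\frac{LR^2}{4W}\sum_{l=1}^K\xi_lc_l\,\psi\big(\lambda_{l-1}(x)-\lambda_l(x)\big).
\end{equation}

The function $\psi$ is convex with $1$-Lipschitz derivative. The curvature of \eqref{hard} in a direction $y$ is therefore at most
\[
\frac{LR^2}{4W}\sum_{l=1}^K\frac{2(c_l+c_{l+1})}{\alpha_l^2}\langle\theta_l,y\rangle^2\le L\|y\|^2 .
\]
Every loss and its gradient vanish at $x^*=\sum_l\alpha_l\theta_l\in\X$, and $f(0)\le LR^2$. So Assumption~\ref{as:loss} holds, with zero variance at $x^*$. If $|\lambda_K(x)|\le\gamma/2$, then
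\[
\sum_l(|\lambda_{l-1}(x)-\lambda_l(x)|-\gamma)_+\ge1-\gamma/2-K\gamma\ge\tfrac12 .
\]
Since $\E\xi_lc_l=1/c_l$, the Cauchy--Schwarz inequality gives $f(x)\ge LR^2/(32W^2)$ for such $x$.

Consider an auxiliary run in which event $v$ is answered using only the terms $l\le\pi^+(v)$ of \eqref{hard}. The algorithm is extended arbitrarily to inconsistent answers. Condition on the samples and on its random numbers. By induction, the output and queries at $v$ depend only on $\theta_1,\dots,\theta_{\pi(v)}$. Given these vectors, each later $\theta_l$ is uniform on the unit sphere of a subspace of dimension at least $m-K$. For each of the three points $x$ chosen at $v$ and each $l>\pi(v)$, Chebyshev's inequality gives
\[
\Pr\big(|\lambda_l(x)|>\gamma/2\big)\le\frac{128WK^2}{m-K}.
\]
There are at most $3NK$ such pairs, and $NWK^3\le CN^3\ell^5$. For $m\ge CN^4$, all these quantities are at most $\gamma/2$ with probability at least $3/4$.

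In that case the omitted terms with $l\ge\pi(v)+2$ have zero value and gradient at the queries of $v$. The term $l=\pi(v)+1$ is omitted only if its coefficient is zero. Hence the true and auxiliary runs coincide. By Lemma~\ref{lem:progress}, with probability at least $1/2$ we have in addition $\pi(w)<K$, and so $|\lambda_K(\hat x_w)|\le\gamma/2$. Some fixed orthonormal system thus gives expected error at least $LR^2/(64W^2)$. This proves the first bound.

For the second, let $\sigma>0$, $p=1/(2N)$ and $\mu=\min\{L,\sigma\sqrt p/R\}$. Fix a unit vector $\theta$, let $\xi$ be Bernoulli with mean $p$, and consider
\[
F_\pm(x,\xi)=\frac\mu2\|x\|^2\mp\frac{\xi\mu R}{p}\langle\theta,x\rangle .
\]
Both problems satisfy Assumption~\ref{as:loss}, and the error at $x$ is $\frac\mu2\|x\mp R\theta\|^2$. With probability at least $1/2$, all ancestors of $w$ draw $\xi=0$, and the output is the same for both signs. One of the signs therefore has expected error at least $\mu R^2/4$.
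\end{proof}

For $\sigma=0$, the two theorems match up to logarithms. Their noise terms differ when $N(w)$ is much larger than $h(w)^2$. The next result shows that M-DDA also makes use of those additional samples.

Fix $L,R,\sigma$ and a synchronous network. Call an integer $\tau\ge1$ \emph{sufficient for $\epsilon$} if the following holds for every dimension, agent $i$ and round $s$. Some algorithm that uses only rounds $s,\dots,s+\tau$ has expected error at most $\epsilon$ at $(i,s+\tau)$ on all problems satisfying Assumption~\ref{as:loss}, with $\X$ and $d$ as in Theorem~\ref{thm:lower}. That algorithm may depend on $i$, $s$ and the whole graph sequence.

\begin{theorem}\label{thm:time}
On any synchronous network, let $0<\epsilon\le cLR^2$ and let $\tau$ be sufficient for $\epsilon$. Under Assumptions~\ref{as:loss} and~\ref{as:net}, M-DDA has expected error at most $\epsilon$ at every event $(i,t)$ with
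\[
t\ge C\tau\log_2^{10}(4n\tau).
\]
\end{theorem}

\begin{proof}
Put $\Lambda=\log_2(4n\tau)$ and $\kappa=LR^2/\epsilon$. Window $k$ consists of rounds $1+(k-1)\tau,\dots,1+k\tau$. Let $H$ and $S$ be the least effective depth and the least number of ancestors of an event in the last round of a window, both computed within that window. Then $1\le S\le n\tau$ and $H^2\le2S$. Theorem~\ref{thm:lower} gives
\begin{equation}\label{HS}
H\ge c\sqrt\kappa/\Lambda^2,\qquad S\ge c\,(\kappa/\Lambda^4+\rho^2\kappa^2).
\end{equation}
In particular, $\kappa\le C\Lambda^4n\tau$. Let $e\ge2$ be least with $\varepsilon_e\le\epsilon/2$. Then $e\le C\Lambda$ and $4^e\le C\Lambda^4\kappa$.

Apply Lemma~\ref{lem:stage} to the $N=n(r\tau+1)$ events of the first $r$ windows, and suppose that its conclusion holds. Let $\phi_k$ be the least stage in round $1+k\tau$. This sequence is nondecreasing. Applying (ii) in window $k$ to an event that attains $\phi_k$ yields
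\begin{equation}\label{window}
1\le\sum_{\phi_{k-1}\le j\le\phi_k}\min\{1,\sqrt{B_j}/H\}.
\end{equation}

A given stage $j$ occurs in \eqref{window} for a run of consecutive windows $k_1,\dots,k_2$. If $k_2\ge k_1+2$, then $\phi_{k_1}=\phi_{k_2-1}=j$. An event attaining $\phi_{k_2-1}$ then has at least $S(k_2-k_1-1)$ ancestors of stage $j$, because its agent gains $S$ ancestors in each intermediate window. By (i), the run has length at most $2+B_j/S$.

Suppose that some event in round $1+r\tau$ has completed fewer than $e$ epochs. Then every stage $j\le\phi_r$ corresponds to a batch of the first $e$ epochs. Sum \eqref{window} over $k$, bounding the minimum by $1$ for the $e$ opening batches. By \eqref{budget} and \eqref{HS},
\[
r\le C\ell\Big(e+\frac{\sqrt q\,e2^e}{H}+\frac{q(4^e+16^e\rho^2)}{S}\Big)\le C\ell^2\Lambda^8 .
\]
Since $\ell\le\Lambda+\log_2r$, this is false for $r=\lceil C'\Lambda^{10}\rceil$ with $C'$ a large constant.

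Thus, with probability at least $1-1/N$, all events from round $1+r\tau$ onward have completed at least $e$ epochs. The sequence $\varepsilon_2,\varepsilon_3,\dots$ decreases. Conditioning on the priorities as in Theorem~\ref{thm:upper} bounds the expected error by $\epsilon/2+CLR^2/N$. This is at most $\epsilon$ for large $C'$, because $N\ge C'\Lambda^{10}n\tau$ and $\kappa\le C\Lambda^4n\tau$.
\end{proof}

\begin{remark}
Effective depth can be far below both chain length and $\sqrt N$. Suppose that the agents exchange all information after each block of $B$ rounds and are otherwise silent. Taking $b=B$ in \eqref{depth} shows by induction that $h\le k\sqrt B$ in block $k$. For $k\ge2$, the chain length there has order $kB$, and $\sqrt N$ has order $\sqrt{nkB}$.
\end{remark}

\section{Application to Connected Networks}

\begin{corollary}\label{cor:connected}
On a synchronous network in which every $\mathcal G_t$ is strongly connected,
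\[
\min\{t/6,\sqrt{nt}/2\}\le h(i,t)\le\min\{t,\sqrt{nt}\}.
\]
Hence, under Assumptions~\ref{as:loss} and~\ref{as:net}, M-DDA satisfies, for all $i$ and $t$,
\begin{equation}\label{connected}
\E f(\hat x_{(i,t)})-f(x^*)\le C\log_2^9(2nt)\Big(\frac{LR^2}{t^2}+\frac{LR^2}{nt}+\frac{\sigma R}{\sqrt{nt}}+\frac{\sigma R}{t}\Big).
\end{equation}
\end{corollary}

\begin{proof}
The upper bound on $h$ follows from the observations after Definition~\ref{def:h}. By strong connectivity, $(i,t)$ has at least $\min\{n,k+1\}$ ancestors in round $t-k$, for $1\le k<t$. So for $r<t$ it has at least $r\min\{r,n\}/2$ ancestors in the preceding $r$ rounds.

The function $\chi(s)=3s+2s^2/n$ is increasing and superadditive on $[0,\infty)$. We prove $\chi(h(i,t))\ge t$ by induction on $t$. Let $b$ attain the minimum in \eqref{depth}, and put
\[
r=\lceil\max\{\sqrt{2b},2b/n\}\rceil\le\chi(\sqrt b).
\]
If $r\ge t$, the claim follows from $h(i,t)\ge\sqrt b$. Otherwise at least $b$ ancestors lie in round $t-r$ or later, so $\chi(h_{(b)}(i,t))\ge t-r$. Superadditivity proves the claim, and the lower bound on $h$ follows. Theorem~\ref{thm:upper} gives \eqref{connected}.
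\end{proof}

By Theorem~\ref{thm:lower}, the first three terms of \eqref{connected} are necessary in high dimension even on the complete graph, up to logarithms and truncation at $LR^2$. The fourth is necessary in the same sense on a ring, where $N(i,t)\le t^2$.

\begin{remark}
On a known, fixed, connected undirected graph, long messages are not needed. One agent runs the centralized method. For a batch of size $b$, it sends the query points along a tree to the nearest $\min\{n,\lceil\sqrt b\rceil\}$ agents, itself included. They share the sampling, and their contributions are summed on the way back. This takes $C(\sqrt b+b/n)$ rounds, with at most two vectors per message. If exactly $e$ epochs are complete in round $t$, then \eqref{budget} gives
\[
t\le C\big((e+1)2^e+4^e\rho+(4^e+16^e\rho^2)/n\big).
\]
Lemma~\ref{lem:epoch} now yields \eqref{connected} at that agent.
\end{remark}

\section{Conclusion}

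For smooth convex losses drawn from a common distribution and queried at two points, the effective depth determines, up to logarithms, the high-dimensional minimax error on every schedule when $\sigma=0$. One dual averaging method attains this error without knowing the schedule. On synchronous networks it is nearly time-optimal for every $\sigma$, in the sense of Theorem~\ref{thm:time}. The logarithmic factors have not been optimized, and no numerical performance is claimed. It remains open whether \eqref{connected} can be achieved with short messages on unknown dynamic graphs, and what the minimax error is at a single event of a general schedule when $\sigma>0$.

\appendix

\section{Proof of Lemma \ref{lem:epoch}}

Fix an epoch $e\ge1$ and condition on $x_0$. All iterates have finite second moments, because $\Pi$ and the sample gradients are Lipschitz. Write $g_k=\nabla f(x_k)$, $\Delta_k=f(x_k)-f(x^*)$, and
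\[
\mathcal D=\sum_{k=1}^T\sum_{j=0}^{\nu(k)}D_f(x_{k-2^j},x_k),\qquad
Y=\|y_T-x^*\|^2+\sum_{k=1}^T\sum_{j=0}^{\nu(k)}\|y_k-y_{k-2^j}\|^2 .
\]
For any numbers $\beta_0,\dots,\beta_T$, each scale $j=0,\dots,e$ telescopes separately:
\begin{equation}\label{telescope}
\sum_{k=1}^T\sum_{j=0}^{\nu(k)}(\beta_k-\beta_{k-2^j})=J(\beta_T-\beta_0).
\end{equation}

\emph{Primal inequality.} By \eqref{xstep},
\[
y_k-x^*=(x_k-x^*)+(k-1)(x_k-x_{k-1})+\omega\sum_{j=0}^{\nu(k)}(x_k-x_{k-2^j}).
\]
Take the inner product with $g_k$ and use $\langle g_k,x_k-x\rangle=f(x_k)-f(x)+D_f(x,x_k)$. Summing with \eqref{telescope} and dropping nonnegative terms gives
\begin{equation}\label{primal}
\sum_{k=1}^T\langle g_k,y_k-x^*\rangle\ge T\Delta_T-\omega J\Delta_0+\omega\mathcal D .
\end{equation}
Put $\delta_k=s_k-s_{k-1}$, so that $\delta_0=0$. We bound the left side of \eqref{primal} from above using
\[
g_k=(2s_{k-1}-s_{k-2})+(\delta_k-\delta_{k-1})+(g_k-s_k).
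\]

\emph{First term.} By \eqref{zstep}, $a(2s_{k-1}-s_{k-2})=\sum_{j=0}^{\nu(k)}(z_k-z_{k-2^j})$. Apply \eqref{three} to each difference. Then \eqref{telescope} and $V(0,x^*)=d(x^*)$ give
\begin{equation}\label{first}
\sum_{k=1}^T\langle2s_{k-1}-s_{k-2},y_k-x^*\rangle\le\frac{JR^2-Y}{2a}.
\end{equation}

\emph{Sampling errors.} Define $\eta_0=s_0-g_0$ and $\eta_l=(s_l-s_{l^-})-(g_l-g_{l^-})$ for $l\ge1$. With the convention $\nu(0)=e$, put
\[
\Xi=\sum_{l=0}^T4^{\nu(l)}\|\eta_l\|^2 .
\]
The points $x_l,y_l$ are determined before the batch for $s_l$ is drawn, and $\eta_l$ has conditional mean zero. By \eqref{coco}, $4^{\nu(l)}\E\|\eta_l\|^2\le2L\,\E D_f(x_{l^-},x_l)$ for $l\ge1$. Optimality of $x^*$ gives $D_f(x_0,x^*)\le\Delta_0$, so $\E\|\eta_0\|^2\le(4L\Delta_0+2\sigma^2)/M$. By the choice of $M$,
\begin{equation}\label{noise}
\E\Xi\le2L\,\E\mathcal D+4L\Delta_0+2L^2R^2/T^2 .
\end{equation}
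Let $I_0=\{1,\dots,T\}$, and let $I_l=\{k\le T:l\le k<l+2^{\nu(l)}\}$ for $l\ge1$. For $k\ge1$, the index $l$ occurs in the sequence $k,k^-,(k^-)^-,\dots,0$ exactly when $k\in I_l$. Hence
\begin{equation}\label{tree}
s_k-g_k=\sum_{l:\,k\in I_l}\eta_l .
\end{equation}

\emph{Second term.} Comparing the sequences for $k$ and $k-1$ gives
\[
\delta_k=g_k-g_{k-1}+\eta_k-\sum_{j<\nu(k)}\eta_{k-2^j}.
\]
The squared norm of the last sum is at most $\frac43\sum_{j<\nu(k)}4^j\|\eta_{k-2^j}\|^2$. Here $\nu(k-2^j)=j$, and each index $l$ occurs for at most one $k$, namely $k=l+2^{\nu(l)}$. Together with \eqref{coco}, this shows that $(\sum_k\|\delta_k\|^2)^{1/2}\le\sqrt{2L\mathcal D}+3\sqrt\Xi$. Summation by parts gives
\begin{equation}\label{second}
\begin{split}
\sum_{k=1}^T\langle\delta_k-\delta_{k-1},y_k-x^*\rangle
&=\langle\delta_T,y_T-x^*\rangle-\sum_{k=1}^{T-1}\langle\delta_k,y_{k+1}-y_k\rangle\\
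&\le\big(\sqrt{2L\mathcal D}+3\sqrt\Xi\big)\sqrt Y .
\end{split}
\end{equation}

\emph{Third term.} Put $Y_l=\sum_{k\in I_l,\,k>l}\|y_k-y_{k^-}\|^2$. The sequence $k,k^-,\dots,0$ has at most $e$ steps. Therefore $\|y_k-y_l\|^2\le eY_l$ for $k\in I_l$, and $\sum_lY_l\le eY$. The variable $Z=-\sum_l|I_l|\langle\eta_l,y_l-x^*\rangle$ has mean zero. By \eqref{tree} and $|I_l|\le2^{\nu(l)}$,
\begin{equation}\label{third}
\sum_{k=1}^T\langle g_k-s_k,y_k-x^*\rangle\le Z+\sum_{l=0}^T2^{\nu(l)}\|\eta_l\|\sqrt{eY_l}\le Z+e\sqrt{\Xi Y}.
\end{equation}

\emph{Combination.} Since $e+3\le2J$, the terms involving $Y$ in \eqref{first}, \eqref{second} and \eqref{third} add up to at most
\[
\big(\sqrt{2L\mathcal D}+2J\sqrt\Xi\big)\sqrt Y-\frac Y{2a}\le2aL\mathcal D+4aJ^2\Xi .
\]
Insert these bounds into \eqref{primal}, take expectations and use \eqref{noise}. The coefficient of $\E\mathcal D$ in the upper bound is at most $10aJ^2L=\omega$, so that term cancels. What remains is
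\[
T\,\E\Delta_T\le\Big(\omega J+\frac85\omega\Big)\Delta_0+\frac{JR^2}{2a}+\frac{4\omega LR^2}{5T^2}
\le\frac T8\Delta_0+\frac{81J^4LR^2}{T}.
\]
Thus $\E\Delta_T\le\Delta_0/8+\varepsilon_e/2$. Since $f(0)-f(x^*)\le\varepsilon_0$ and $\varepsilon_{e-1}\le4\varepsilon_e$, induction on $e$ proves the lemma. \qed

\section{Proof of Lemma \ref{lem:stage}}

Draw an independent priority in advance for every pair of an event and a rank. Let $\mathcal C_p(v)$ be the set of states of rank $p$ known at $v$ after step 2. For $p\ge1$, an event creates such a state only if none of its ancestors has done so, and its past then involves only lower ranks. The events that create states of rank $p$ are therefore determined by the priorities of lower ranks. Conditional on those priorities, the states of rank $p$ are ordered uniformly at random.

Let $u\prec v$ and $|\mathcal C_p(u)|>|\mathcal C_p(v)|/2$. Call the $q$ members of $\mathcal C_p(v)$ with highest priority its leading states, taking all members if there are fewer than $q$. The subset $\mathcal C_p(u)$ misses all of them with probability at most $2^{-q}$. There are at most $N^3$ triples $(p,u,v)$. So, except with probability $N^32^{-q}\le1/N$, the best state of $\mathcal C_p(u)$ is leading in $\mathcal C_p(v)$ for all such triples. For $p=0$ this is automatic. Assume from now on that it holds.

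For (i), let $v$ select a state of rank $p$. If $v$ created a state, none of its ancestors selected rank $p$. Otherwise every state in $\mathcal C_p(v)$ has fewer than $b_{p+1}$ contributions from the ancestors of $v$. An ancestor $u$ with the same stage as $v$ satisfies $|\mathcal C_p(u)|>|\mathcal C_p(v)|/2$, so it contributed to a leading state. There are thus fewer than $qb_{p+1}$ such ancestors.

For (ii), use induction along $\prec$ within $\mathcal W$. By (i), all but fewer than $B_{\phi(v)}$ ancestors of $v$ have a lower stage. These ancestors have effective depth at most $\sum_{j_0\le j<\phi(v)}\sqrt{B_j}$. Taking $b=B_{\phi(v)}$ in \eqref{depth} proves the claim. \qed

\section{Proof of Lemma \ref{lem:progress}}

For each $v\preceq w$, let $b(v)$ attain the minimum in \eqref{depth}. The set
\[
U(v)=\{u\prec v:\ h(u)>h(v)-\sqrt{b(v)}\}
\]
has fewer than $b(v)$ elements. Let $r(v)$ be the least power of two with $r(v)^2\ge2b(v)$. Then $r(v)<3\sqrt{b(v)}$.

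Call a link $l$ \emph{blocked for $v$} if $\xi_{u,l}=0$ for all $u\in U(v)$. A multiple of $r(v)$ is blocked with probability at least $1-b(v)/r(v)^2\ge1/2$, independently of the other links. Hence, except with probability $NK2^{-q}$, for every $v$ any $q$ consecutive multiples of $r(v)$ in $\{1,\dots,K\}$ include a blocked link. We have $K\le4q\sqrt N$, $q2^{-q/2}\le1/2$ and $2^{-q/2}\le(2N)^{-4}$. The exceptional probability is therefore at most $1/8$.

Outside the exceptional set, we show by induction along $\prec$ that $\pi(v)\le3qh(v)$. If $\pi(v)<qr(v)$, this follows from $r(v)<3\sqrt{b(v)}\le3h(v)$. Otherwise some link $l$ with $\pi(v)-qr(v)<l\le\pi(v)$ is blocked for $v$. Let $u$ be a minimal ancestor of $v$ with $\pi^+(u)\ge l$. Then $\pi(u)=l-1$ and $\xi_{u,l}=1$, so $u\notin U(v)$. Consequently
\[
\pi(v)\le\pi(u)+qr(v)\le3q\big(h(v)-\sqrt{b(v)}\big)+3q\sqrt{b(v)}=3qh(v).
\]
In particular, $\pi(w)\le3qh(w)<K$. \qed

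\end{document}
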